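\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Colored-Gaussian Multiple Descriptions: \\ Explicit Spectra for Unequal Rates \\ and Any Number of Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two symmetric descriptions of a stationary Gaussian source under mean-squared error, the optimal distortion spectra are known explicitly in terms of two Lagrange multipliers. We remove both the symmetry and the restriction to two descriptions. For any number of descriptions with individual and central receivers, we parametrize the entire rate-distortion region. At each frequency the solution follows from the root of one increasing scalar function, and each side distortion obeys reverse water-filling above an auxiliary noise spectrum. The solution extends to disjoint, possibly nested, groups of descriptions, provided that only the total rate of each outermost group is constrained. An innermost group may serve an arbitrary family of receivers at a common distortion, and this family enters only through its fractional covering number. For the sum rate without nesting, the solution reduces to a cubic equation.

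We also establish two limits. For two descriptions with unequal rate multipliers, the optimal distortions generically have degree seven and Galois group $S_7$, so no formula in radicals exists. If groups may overlap, then coding frequency by frequency can lose an unbounded amount of rate, already for three descriptions.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{multiple-description} (MD) encoder represents a source by several messages, without knowing which of them will reach the decoder. A subset of the messages that may arrive is regarded as a receiver with its own distortion requirement. The central receiver obtains every message, and the side receivers obtain only some. The task is to find the rates at which all the requirements can be met together.

Exact solutions are known mainly for Gaussian sources and mean-squared error (MSE). For a white source and two descriptions, Ozarow~\cite{ozarow} proved that the region of El Gamal and Cover~\cite{egc} is optimal. For many descriptions with individual and central receivers, Wang and Viswanath~\cite{wv07} found the sum rate of a vector source under covariance constraints, and Chen~\cite{chen} found the rate region of a scalar source. Zhang, Kleijn and {\O}stergaard~\cite{zko} simplified the scalar solution and gave an outer bound for vector sources. The symmetric problem in which the side receivers obtain any $q$ of $m$ descriptions was solved in~\cite{wv09}; see also~\cite{ssc}. Hierarchical receivers were treated in~\cite{scwl}, and Xu, Chen and Wang~\cite{xcw} found the sum rate for a tree of receivers under covariance constraints.

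A colored source raises a further question, namely how to distribute each distortion over frequency. For two descriptions, Chen, Tian and Diggavi~\cite{ctd} expressed the answer as a minimization over distortion spectra. {\O}stergaard, Kochman and Zamir~\cite{okz} solved this minimization in the symmetric case, where the optimal spectra are given by a root of a cubic that depends on two Lagrange multipliers. They left the asymmetric spectra open, and expressed doubt that their method could produce them. Their later work~\cite{okz17} gives an asymmetric test channel with a suboptimal implementation. We are not aware of an explicit spectral solution outside the symmetric two-description case.

In the first part of this paper, we give such a solution (Theorem~\ref{thm:main}). It covers the entire rate-distortion region for any number of descriptions with individual and central receivers. More generally, each description may be replaced by a group of descriptions, of which only the total rate is constrained. Groups are disjoint or nested, and an innermost group may serve any family of receivers at a common distortion. The receivers therefore need not form a tree, and need not be symmetric. The main observation is that the side multipliers define true water levels, once the side distortions are measured above the spectrum of Ozarow's auxiliary noise. What remains at each frequency is a monotone scalar recursion. We prove its optimality by a direct converse, and thus avoid the classification of stationary points needed in~\cite{okz}.

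Our proof builds on earlier ideas. The auxiliary noise is due to Ozarow, and its arrangement along a chain or a tree comes from~\cite{chen,zko,xcw}. In particular, the recursion \eqref{eq:rec1}--\eqref{eq:rec2} below is a reparametrization of the layered-correlation conditions that~\cite{zko} derives for a white source with prescribed distortions. Here the distortions are unknown functions of frequency, and the new step is to close the recursion by the water-filling rule. We also use the binning scheme of~\cite{ppr}, subset entropy inequalities as in~\cite{wv09,tmd}, and the allocation of packets by a fractional cover, which is familiar from distributed storage~\cite{naor}.

In the second part, we show that two restrictions of this solution are unavoidable. The cubic survives for any number of non-nested groups when the sum rate is minimized (Corollary~\ref{cor:cubic}), but for two unequally weighted descriptions there is no formula in radicals (Theorem~\ref{thm:galois}). Moreover, the frequency-by-frequency principle of~\cite{ctd} fails once two groups overlap (Theorem~\ref{thm:overlap}).

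Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:test} introduces the recursion and the associated test channel, and Section~\ref{sec:spectra} proves that the resulting spectra are optimal. Section~\ref{sec:limits} contains the two negative results, and Section~\ref{sec:concl} concludes. The longer proofs appear in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Stationary Gaussian Processes}
Let $X$ be a real zero-mean stationary Gaussian process with power spectral density $S_X(\omega)$ and variance $0<\sigma^2<\infty$. The spectrum need not be bounded or satisfy the Paley--Wiener condition. For a function $\varphi$ on $[0,\infty)$, write
\[
\langle\varphi\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(S_X(\omega))\,d\omega .
\]
The covariance matrix of $K$ consecutive samples has positive eigenvalues $\eta_1,\dots,\eta_K$. If $\varphi$ is continuous and $\varphi(\eta)=o(\eta)$ as $\eta\to\infty$, then
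\begin{equation}\label{eq:szego}
\lim_{K\to\infty}\frac1K\sum_{k=1}^K\varphi(\eta_k)=\langle\varphi\rangle .
\end{equation}
For compactly supported $\varphi$ this is Szeg\H{o}'s theorem for integrable spectra~\cite{tz}. The general case follows by truncation, since both the eigenvalues and the spectrum have mean $\sigma^2$.

\subsection{MD Coding with Groups of Descriptions}
\begin{definition}[Groups]
A group $v$ is a finite set of descriptions, together with receivers, of one of two kinds.
\begin{enumerate}
\item A \emph{basic} group has an arbitrary nonempty family $\mathcal F_v$ of nonempty subsets of $v$. Each $F\in\mathcal F_v$ is a receiver, and all of them have the same distortion constraint $D_v$.
\item A \emph{compound} group is a disjoint union of groups, called its children. Besides their receivers, it has one receiver that obtains all of $v$ and has constraint $D_v$.
\end{enumerate}
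\end{definition}

A system consists of disjoint \emph{top groups} $G_1,\dots,G_L$ and a central receiver with constraint $D_0$. Let $\mathcal V$ be the collection of groups at all depths. We write $v'\preceq v$ if $v'$ is $v$ or a descendant of $v$, and we abbreviate the subscript $G_j$ to $j$.

A code of length $K$ maps $K$ source samples to a finite-valued message $M(i)$ for each description $i$. A receiver $F$ estimates the samples from $M(F)=(M(i))_{i\in F}$, and its distortion is the MSE per sample. The rate of $G_j$ is the sum of the logarithms of its message alphabet sizes, divided by $K$. A tuple $(R_1,\dots,R_L,D_0,(D_v)_{v\in\mathcal V})$ is \emph{achievable} if, for every $\epsilon>0$ and all large $K$, some code meets all these constraints to within $\epsilon$. The set $\mathcal R$ of achievable tuples is closed, is convex by time sharing, and is preserved by increasing any coordinate.

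If each $G_j$ is a single description that is also a receiver, then $\mathcal R$ is the entire region for individual and central receivers. The problem of~\cite{okz} corresponds to one basic group with $\mathcal F=\{\{1\},\{2\}\}$.

\subsection{Additional Notation}
The fractional covering number of a basic group is
\begin{equation}\label{eq:tau}
\tau_v=\min_{x\ge0}\Big\{\sum_i x_i:\ \sum_{i\in F}x_i\ge1\ \ \forall F\in\mathcal F_v\Big\}
=\max_{\alpha\ge0}\Big\{\sum_F\alpha_F:\ \sum_{F\ni i}\alpha_F\le1\ \ \forall i\Big\}.
\end{equation}
The two values agree by linear programming duality, and $\tau_v\ge1$. For a compound group we put $\tau_v=1$.

We attach a price $w_j>0$ to $R_j$, and multipliers $\lambda_0,\lambda_v>0$ to the distortions. The top groups are numbered so that $w_1\ge\dots\ge w_L$. Each group $v$ inherits the price $w_v$ of its top group, and its \emph{water level} is
\[
\theta_v=\frac{\tau_vw_v}{2\lambda_v}.
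\]
Logarithms are natural, and $\gamma(E,N)=\frac12\log(1+N/E)$. Note that $\gamma$ is convex and nonincreasing in $E$.

\section{Water Levels and the Test Channel}\label{sec:test}
In this section the source is white with variance $\eta>0$. We first describe a single group, and then combine groups with different prices.

\subsection{A Single Group}
A group will act on a noisy version of the source, whose variance $V$ we call the \emph{level} of the group. We define three functions of $V$: an error $e_v$, a signal-to-noise ratio (SNR) $s_v$, and a rate $\rho_v$. For a basic group,
\begin{equation}\label{eq:basic}
e_v(V)=\min\{V,\theta_v\},\quad
s_v(V)=\tau_v\Big(\frac1{e_v(V)}-\frac1V\Big),\quad
\rho_v(V)=\frac{\tau_v}2\log\frac V{e_v(V)} .
\end{equation}
For a compound group with children $c$, take $u>0$ and define $A$, $e$ and $V$ in turn by
\begin{equation}\label{eq:comp1}
\frac1A=\frac1u+\sum_c s_c(u),\qquad \frac1e=\frac1A+\frac1{\theta_v},\qquad V=u-A+e .
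\end{equation}
Then set $u_v(V)=u$, $e_v(V)=e$, and
\begin{equation}\label{eq:comp2}
s_v(V)=\frac1e-\frac1V,\qquad
\rho_v(V)=\sum_c\rho_c(u)+\gamma(e,u-V)-\gamma(V,u-V).
\end{equation}
Define thresholds by $t_v=\theta_v$ for a basic group, and by $1/t_v=1/\theta_v+\max_c 1/t_c$ for a compound group.

\begin{lemma}\label{lem:group}
The map $u\mapsto V$ in \eqref{eq:comp1} is an increasing bijection of $(0,\infty)$, and $V<u$. For every group, $e_v$, $s_v$ and $\rho_v$ are nonnegative and jointly continuous in $V$ and the multipliers. For $V\le t_v$ we have $e_v=V$ and $s_v=\rho_v=0$. On $[t_v,\infty)$ the function $s_v(V)+1/V$ is nondecreasing. In particular, $s_v$ is nondecreasing, and $s_v(V)+1/V\ge1/t_v$ for all $V$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:rec}.\end{IEEEproof}

\subsection{Several Groups with Unequal Prices}
Put $E_0=\eta$. Starting from a trial value $N_1=x\ge0$, compute $E_1,N_2,E_2,\dots,N_L,E_L$ in this order from
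\begin{align}
\frac1{E_j+N_j}&=\frac1{E_{j-1}+N_j}+s_j(\eta+N_j),\label{eq:rec1}\\
\frac{w_{j+1}N_{j+1}}{E_j+N_{j+1}}&=\frac{w_jN_j}{E_j+N_j}.\label{eq:rec2}
\end{align}
Call $x$ \emph{admissible} if this produces $E_j>0$ and $0\le N_j<\infty$ for all $j$. The trial value is then fixed by
\begin{equation}\label{eq:rec3}
\Psi(x)\triangleq\frac{w_LN_L}{E_L(E_L+N_L)}=2\lambda_0 .
\end{equation}

\begin{lemma}\label{lem:shoot}
The admissible values form a bounded interval $[0,x^*)$, on which $\Psi$ increases continuously and strictly from $0$ to $\infty$. Hence \eqref{eq:rec3} has a unique root. At this root $0<N_1\le\dots\le N_L$, and all $N_j$ and $E_j$ are continuous in $\eta$ and the multipliers.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:rec}.\end{IEEEproof}

From now on $N_j$ and $E_j$ refer to this root. Give the top groups the levels $V_j=\eta+N_j$, and give each child of a compound group $v$ the level $u_v(V_v)$. Define
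\begin{align}
r_j(\eta)&=\rho_j(V_j)+\gamma(E_j,N_j)-\gamma(E_{j-1},N_j),\label{eq:r}\\
d_v(\eta)&=\eta-V_v+e_v(V_v),\qquad d_0(\eta)=E_L,\label{eq:d}
\end{align}
and let all these functions vanish at $\eta=0$. Since $E_j\le E_{j-1}$, we have $r_j\ge0$. For a basic top group, \eqref{eq:d} reads
\begin{equation}\label{eq:water}
d_j(\eta)+N_j(\eta)=\min\{\eta+N_j(\eta),\ \theta_j\},
\end{equation}
which is reverse water-filling above the floor $N_j$.

\begin{lemma}[Support]\label{lem:support}
All the rates $r_j(\eta)$ vanish if and only if every basic group $f$ satisfies
\begin{equation}\label{eq:support}
2\eta\Big(\lambda_0+\sum_{v\succ f}\lambda_v+\frac{\lambda_f}{\tau_f}\Big)\le w_f .
\end{equation}
In that case all distortions equal $\eta$. Consequently, the functions \eqref{eq:r}--\eqref{eq:d} are continuous on $[0,\infty)$.
\end{lemma}
\begin{IEEEproof}
If $s_j(V_j)>0$, then $E_j<E_{j-1}$ and $r_j>0$. Thus all rates vanish exactly when $V_j\le t_j$ for all $j$. In this case $E_j=\eta$, and \eqref{eq:rec2}--\eqref{eq:rec3} give $1/V_j=1/\eta-2\lambda_0/w_j$. Conversely, if these values of $1/V_j$ are at least $1/t_j$, then they solve the recursion. By the definition of $t_j$, the condition $1/\eta-2\lambda_0/w_j\ge1/t_j$ for all $j$ is \eqref{eq:support}. Finally, $V_v\le t_v$ implies $u_v(V_v)\le\min_ct_c$, so $d_v=\eta$ at every depth.
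\end{IEEEproof}

\subsection{White Source}
\begin{proposition}[Achievability]\label{prop:ach}
For a white Gaussian source of variance $\eta$, the rates $r_j(\eta)$ and the distortions $d_0(\eta),d_v(\eta)$ are achievable. All these distortions lie in $(0,\eta]$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:ach}.\end{IEEEproof}

In the test channel behind this result, $E_j$ is the error variance given the first $j$ top groups. Group $j$ is conditionally independent of the earlier groups, given the source plus a noise of variance $N_j$.

\section{Optimal Distortion Spectra}\label{sec:spectra}
Write
\[
\mathcal L=\sum_{j=1}^Lw_jR_j+\lambda_0D_0+\sum_{v\in\mathcal V}\lambda_vD_v ,
\]
and let $\ell(\eta)$ be the value of $\mathcal L$ at the point \eqref{eq:r}--\eqref{eq:d}.

\subsection{Parallel Gaussian Sources}
\begin{proposition}[Converse]\label{prop:conv}
Every code for $K$ independent Gaussian variables with variances $\eta_1,\dots,\eta_K>0$ satisfies
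\[
\mathcal L\ge\frac1K\sum_{k=1}^K\ell(\eta_k).
\]
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

We will also need a crude code. Given $X\sim\mathcal N(0,\eta)$, round $X$ to the nearest integer if $|X|\le\eta$, and output zero otherwise. This quantizer has at most $2\eta+3$ values, and its MSE is at most $1/4+\E X^4/\eta^2<4$. Repeating its output in every description and applying Proposition~\ref{prop:conv} with $K=1$ gives $\ell(\eta)=O(\log\eta)$ as $\eta\to\infty$. All terms of $\ell$ are nonnegative, so \eqref{eq:szego} applies to each of $r_j$, $d_0$ and $d_v$.

\subsection{A Stationary Gaussian Process}
\begin{theorem}[Spectral form of the MD region]\label{thm:main}
Let $X$ be a stationary Gaussian source with an integrable spectrum, and consider any system of groups as in Section~\ref{sec:prelim}. For all positive prices and multipliers, the minimum of $\mathcal L$ over $\mathcal R$ is attained at
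\begin{equation}\label{eq:point}
R_j=\langle r_j\rangle,\qquad D_0=\langle d_0\rangle,\qquad D_v=\langle d_v\rangle,
\end{equation}
and every minimizer has these distortions. The region $\mathcal R$ is the intersection of the half-spaces $\mathcal L\ge\langle\ell\rangle$ over all positive prices and multipliers, with the top groups renumbered by price in each case.
\end{theorem}

\begin{IEEEproof}
The Karhunen--Lo\`eve transform turns $K$ source samples into independent variables with variances $\eta_k$, and it preserves the MSE. Proposition~\ref{prop:conv} and \eqref{eq:szego} therefore give $\mathcal L\ge\langle\ell\rangle$ on $\mathcal R$.

To achieve \eqref{eq:point}, fix $\epsilon>0$ and a large $H$. Split $(0,H]$ into finitely many intervals, on each of which the functions \eqref{eq:r}--\eqref{eq:d} vary by at most $\epsilon$. Collect the transform coefficients whose variances lie in one interval, scale them up to the variance $\bar\eta$ at its right end, and encode them by Proposition~\ref{prop:ach}. Scaling back does not increase the error. If the collection is large enough, then each coefficient costs at most $r_j(\bar\eta)+\epsilon$ in rate and $d_v(\bar\eta)+\epsilon$ in distortion on average, and likewise for $d_0$. Collections that are too small are discarded. They contain a bounded number of coefficients, each of variance at most $H$.

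Coefficients with $\eta_k>H$ are sent in every description by the crude quantizer. Since the $\eta_k$ have mean $\sigma^2$, this adds at most $\sigma^2\sup_{\eta>H}\eta^{-1}\log(2\eta+3)$ to the rate of each description, and at most $4\sigma^2/H$ to each distortion. Now let $K\to\infty$ and use \eqref{eq:szego}. Letting $\epsilon\to0$ and $H\to\infty$ proves that \eqref{eq:point} is achievable.

For uniqueness, fix the prices. Let $J(\lambda)$ be the minimum of $\mathcal L$, and let $D(\lambda)$ be the distortion vector in \eqref{eq:point}. The latter is continuous in $\lambda$, by Lemma~\ref{lem:shoot} and dominated convergence. If $D'$ belongs to another minimizer, then for every vector $z$ and small $\delta>0$,
\[
\delta\,z\cdot D(\lambda+\delta z)\le J(\lambda+\delta z)-J(\lambda)\le\delta\,z\cdot D' .
\]
Letting $\delta\to0$ gives $z\cdot D(\lambda)\le z\cdot D'$ for all $z$, so $D'=D(\lambda)$.

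Finally, a point outside $\mathcal R$ is strictly separated from $\mathcal R$ by a linear functional with nonnegative coefficients. Because $\mathcal R$ lies in the nonnegative orthant, the separation persists when a small positive constant is added to every coefficient.
\end{IEEEproof}

The optimal distortion spectra are thus $d_0(S_X(\omega))$ and $d_v(S_X(\omega))$. They depend on the frequency only through the value of the source spectrum.

\subsection{Equal Prices}
\begin{corollary}[Cubic form of the sum rate]\label{cor:cubic}
Suppose that all top groups are basic and all $w_j=1$. Put $\theta_0=1/(2\lambda_0)$, and define
\[
\frac1{A_j}=\frac1{\theta_j}+\sum_{i=1}^L\tau_i\Big(\frac1{\theta_i}-\frac1{\theta_j}\Big)^{+},\qquad
\hat\eta_j=\theta_j-\frac{A_j^2}{\theta_0+A_j}.
\]
Group $j$ has positive rate exactly when $\eta>\hat\eta_j$. Let $\mathcal J$ be the set of such groups, and put $T=\sum_{j\in\mathcal J}\tau_j$ and $\Lambda=2\lambda_0+2\sum_{j\in\mathcal J}\lambda_j$. If $\mathcal J$ is nonempty, then $d_0$ is the only root in $(0,\theta_0)$ of
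\begin{equation}\label{eq:cubic}
(\Lambda y-1)(y^2-\eta y+\eta\theta_0)=(T-1)\,y\,(\theta_0-y).
\end{equation}
With $N=d_0^2/(\theta_0-d_0)$, the side distortions are $d_j=\min\{\eta,\theta_j-N\}$, and
\[
\sum_jr_j=\sum_j\frac{\tau_j}2\log\frac{\eta+N}{d_j+N}+\frac12\log\frac{\eta\,(d_0+N)}{d_0\,(\eta+N)} .
\]
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:rec2}, all $N_j$ equal a common value $N$, and \eqref{eq:rec3} gives the stated expression for it. Put $u=\eta+N$. The sum of the equations \eqref{eq:rec1}, together with \eqref{eq:rec3}, is the system \eqref{eq:comp1} with $A=d_0+N$, $e=d_0$, $V=\eta$ and water level $\theta_0$. By Lemma~\ref{lem:group}, $u$ increases with $\eta$, and $u=\theta_j$ corresponds to $\eta=\hat\eta_j$. This identifies $\mathcal J$. The system now says that $y=d_0$ solves
\[
\Lambda-\frac1y=\frac{T-1}{\eta+y^2/(\theta_0-y)},
\]
which is \eqref{eq:cubic}. On $(0,\theta_0)$ the left side is strictly increasing and the right side is nonincreasing, so the root is unique. The remaining formulas are \eqref{eq:water} and the sum of \eqref{eq:r}.
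\end{IEEEproof}

\subsection{Examples}
For one basic group with $\mathcal F=\{\{1\},\{2\}\}$ we have $\tau=2$, and Corollary~\ref{cor:cubic} solves the problem of~\cite{okz}. The numerical example there has $S_X(\omega)=1+\cos\omega$, with side and central multipliers $0.238$ and $2.7$ relative to the rate of one description. Relative to the sum rate these become $\lambda_1=0.476$ and $\lambda_0=5.4$. We obtain $\hat\eta_1=1/11.276$, and hence the support $|\omega|<2.7173$ reported in~\cite{okz}.

If the side receivers obtain any $q$ of $m$ descriptions, then $\tau=m/q$. The code of Appendix~\ref{app:ach} then has equal rates, so \eqref{eq:cubic} with $T=m/q$ gives the symmetric rate-distortion function of this problem for every spectrum.

The family $\{1,2\},\{1,3\},\{1,4\},\{2,3,4\}$ is neither a tree nor symmetric. Here $\tau=5/3$, as shown by the cover $(\frac23,\frac13,\frac13,\frac13)$ and the packing $(\frac13,\frac13,\frac13,\frac23)$. Its sum rate and optimal spectra are therefore those of the three-out-of-five problem.

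\section{Limits of the Spectral Form}\label{sec:limits}

\subsection{Unequal Prices}
One might hope to replace the root of \eqref{eq:rec3} by a Cardano-type formula, as in the symmetric case. This is impossible even for two descriptions.

\begin{theorem}[No solution in radicals]\label{thm:galois}
Consider two descriptions with individual and central receivers. Fix $w_1>w_2>0$ and $\lambda_0,\lambda_1>0$, and a source variance $\eta>w_1/(2\lambda_1)$ with $\eta\ne2w_2/\lambda_0$. For $\lambda_2>w_2/(2\eta)$, each of the optimal distortions $d_0,d_1,d_2$ is an algebraic function of $\lambda_2$, of degree seven over $\mathbb C(\lambda_2)$ and with Galois group $S_7$. Hence none of them can be expressed by radicals in $\lambda_2$ on any subinterval.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:galois}.\end{IEEEproof}

\subsection{Overlapping Groups}
Theorem~\ref{thm:main} shows that frequency bands may be encoded separately. We now place two basic groups on the same three descriptions. The receiver $\{3\}$ has constraint $D_a$, and each of the three pairs has constraint $D_b$, where $0<D_b\le D_a$.

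Let $R^*$ be the minimum sum rate, and let $R_X(\cdot)$ be Shannon's rate-distortion function. Let $R_{\rm sep}$ be the value of the frequency-by-frequency formula in the style of~\cite{ctd}. That is, we average over $\omega$ the minimum sum rate of a white source with variance $S_X(\omega)$ and constraints $d_a(\omega),d_b(\omega)$, and take the infimum over distortion spectra with means at most $D_a,D_b$.

\begin{theorem}[Failure of separate coding]\label{thm:overlap}
For every stationary Gaussian source with an integrable spectrum,
\begin{equation}\label{eq:overlap}
R^*=R_X(D_b)+\max\{R_X(D_a),\tfrac12R_X(D_b)\},
\end{equation}
and $R_{\rm sep}\le\frac76R^*$. Over two-valued spectra and all such constraints, the ratio $R_{\rm sep}/R^*$ has supremum $\frac76$, and the difference $R_{\rm sep}-R^*$ is unbounded.
\end{theorem}

\begin{IEEEproof}
The receivers $\{3\}$ and $\{1,2\}$ give $R^*\ge R_X(D_a)+R_X(D_b)$, and the three pairs give $R^*\ge\frac32R_X(D_b)$. These bounds hold whatever the order of the two constraints.

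A white Gaussian source is successively refinable~\cite{equitz}, and the reverse water-filling spectra for $D_a$ and $D_b$ are ordered at every frequency. Splitting into bands as in the proof of Theorem~\ref{thm:main} thus yields a base layer of rate $a=R_X(D_a)$ and a refinement of rate $b=R_X(D_b)-a$. We combine the layers by Yeung's code~\cite{yeung}, which was applied to Gaussian descriptions in~\cite{mtd}.

Take a bit string of rate $c=\min\{a,b\}$ from each layer. Send the base string in description 3, the refinement string in description 1, and their modulo-two sum in description 2. Send the rest of the base layer in both descriptions 1 and 3. Send the rest of the refinement by a single-parity code across all three descriptions. Every receiver obtains the layers it needs, and the sum rate is
\[
3c+2(a-c)+\tfrac32(b-c)=\max\{2a+b,\ \tfrac32(a+b)\}.
\]
This proves \eqref{eq:overlap}. Applying the same code at each frequency gives
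\[
R_{\rm sep}\le2a+\tfrac32b=\tfrac12(2a+b)+\tfrac23\cdot\tfrac32(a+b)\le\tfrac76R^* .
\]

For the last claims, take $\beta>0$ and $0<\epsilon<1$. Let $S_X=e^{2\beta(1+1/\epsilon)}$ on a fraction $\epsilon$ of the frequencies, and $S_X=e^{2\beta}$ elsewhere. With $D_a=e^{2\beta}$ and $D_b=1$ we have $a=b=\beta$, so $R^*=3\beta$. To bound $R_{\rm sep}$, use the first lower bound above on the strong band and the second on the weak band. On a band of relative width $\delta$, a distortion spectrum of overall mean $D$ has mean at most $D/\delta$. Jensen's inequality then gives
\[
R_{\rm sep}\ge\big[2\beta+\epsilon\beta+\epsilon\log\epsilon\big]+\tfrac32(1-\epsilon)\big[\beta+\tfrac12\log(1-\epsilon)\big]\ge\tfrac12(7-\epsilon)\beta-1 .
\]
Let $\beta\to\infty$, and then $\epsilon\to0$.
\end{IEEEproof}

\section{Conclusions and Discussion}\label{sec:concl}
We gave the optimal distortion spectra of a stationary Gaussian source for any number of descriptions with individual and central receivers, and for the total rates of disjoint groups of descriptions. A basic group behaves like $\tau$ individual descriptions, where $\tau$ need not be an integer. The cubic of the symmetric case comes from equal prices, and it does not depend on there being two descriptions.

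Two questions are not answered here. We do not determine the trade-off among the rates of descriptions inside one top group. We also do not give a time-domain realization: our codes use a transform and random binning, unlike the prediction and noise-shaping scheme of~\cite{okz}. Theorem~\ref{thm:overlap} shows that an extension to arbitrary receivers with unequal distortions must allow coding across frequency bands.

\appendices

\section{Proofs of Lemmas~\ref{lem:group} and~\ref{lem:shoot}}\label{app:rec}
We use the following elementary fact. If a function is jointly continuous in a variable and some parameters, and strictly increasing in the variable, then a root in the interior of its domain depends continuously on the parameters.

\subsection{Proof of Lemma~\ref{lem:group}}
For a basic group and $V\ge\theta_v$ we have $s_v+1/V=\tau_v/\theta_v-(\tau_v-1)/V$, which is nondecreasing. The other claims are immediate.

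Let $v$ be compound, assume the lemma for its children, and put $t=\min_ct_c$. By \eqref{eq:comp1},
\[
V=u-\frac{A^2}{\theta_v+A}<u .
\]
For $u\le t$ we have $A=u$. Hence $V=e=u\theta_v/(u+\theta_v)$, which increases strictly from $0$ to $t_v$, and $s_v=\rho_v=0$. For $u\ge t$, combine the term $1/u$ in \eqref{eq:comp1} with a child that attains $t$. This shows that $1/A$ is nondecreasing. Therefore $V$ increases strictly to infinity, and $s_v+1/V=1/e$ is nondecreasing. Finally, $V-e=u-A\ge0$, so $s_v\ge0$ and $\rho_v\ge0$. Continuity follows from the fact above. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:shoot}}
With $b=E_{j-1}+N_j$ and $s=s_j(\eta+N_j)$, the recursion can be written as
\begin{gather*}
E_j=\frac b{1+bs}-N_j=E_{j-1}-\frac{b^2s}{1+bs},\\
N_{j+1}=\frac{w_jN_j}{\Delta_j},\qquad \Delta_j=w_{j+1}-(w_j-w_{j+1})\frac{N_j}{E_j}.
\end{gather*}
Admissibility means that all $E_j$ and $\Delta_j$ are positive. This is an open condition, and it holds at $x=0$. Also, $N_{j+1}\ge N_j$.

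The first expression for $E_j$ shows that it increases with $E_{j-1}$. The second shows that it is nonincreasing in $N_j$, because $s_j$ is nondecreasing. Suppose that $x$ is admissible and is decreased. By induction on $j$, each $N_j$ strictly decreases, and no $E_j$ or $\Delta_j$ decreases. Thus the admissible set is an interval $[0,x^*)$, on which $\Psi$ is continuous and strictly increasing, with $\Psi(0)=0$.

Since $E_{j-1}\le\eta$, equation \eqref{eq:rec1} and Lemma~\ref{lem:group} give $E_j+N_j\le t_j$. In particular $x^*\le t_1$. Suppose that $\Psi\le C$ on $[0,x^*)$. Then
\[
E_j\ge E_L\ge\frac{w_Lx}{Ct_L},\qquad \Delta_j=\frac{w_jN_j}{N_{j+1}}\ge\frac{w_jx}{t_{j+1}} .
\]
These bounds persist as $x\uparrow x^*$, so $x^*$ would be admissible, a contradiction. Hence $\Psi\to\infty$, and the root exists, is positive and is unique. Its continuity follows from the fact above. \hfill\IEEEQED

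\section{Proof of Proposition~\ref{prop:ach}}\label{app:ach}
For each basic group $f$, choose a rational optimal cover $x_i=m_i/q_f$ in \eqref{eq:tau}, with integers $m_i$ and $q_f$. Put $m_f=\sum_im_i$, so that $\tau_f=m_f/q_f$. The group will produce $m_f$ packets of equal rate, and description $i$ will carry $m_i$ of them. Every receiver of $f$ then holds at least $q_f$ packets.

\subsection{The Test Channel}
A Gaussian channel $y\mapsto gy+W$, with a vector $g$ and $W\sim\mathcal N(0,\Phi)$, $\Phi\succ0$, has SNR $s=g^T\Phi^{-1}g$. The next lemma transfers such a channel from a noisy version of the source to the source itself.

\begin{lemma}\label{lem:transfer}
Let $(X,C)$ be zero-mean jointly Gaussian with $\Var(X|C)=E>0$, and let $N>0$. Take a channel as above, and suppose that $1/(E'+N)=1/(E+N)+s$ with $E'>0$. Then $\Phi'=\Phi-N(1+N/E)gg^T$ is positive definite. Let
\[
U=g\big(X+\tfrac NE\,\xi\big)+B,\qquad \xi=X-\E[X|C],
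\]
where $B\sim\mathcal N(0,\Phi')$ is independent of $(X,C)$. Let $Y=X+Z$, where $Z\sim\mathcal N(0,N)$ is independent of $(X,C,U)$. Then $U-gY$ has the law of $W$ and is independent of $(Y,C)$. Moreover,
\[
\Var(X|C,U)=E',\qquad h(U|X,C)=h(W)-\gamma(E',N)+\gamma(E,N),
\]
and $X$ and $Y$ have the same conditional mean given any subvector of $U$.
\end{lemma}

\begin{IEEEproof}
The hypothesis gives $s(E+N)=(E-E')/(E'+N)$. Therefore
\[
\frac{\det\Phi'}{\det\Phi}=1-\frac{sN(E+N)}E=\frac{E'(E+N)}{E(E'+N)}>0 .
\]
Since $\Phi'$ is a rank-one perturbation of $\Phi$, this proves positivity, and it also gives the entropy formula. The vector $U-gY=g(N\xi/E-Z)+B$ has covariance $\Phi$. It is uncorrelated with $C$, and its covariance with $Y$ is $g(N-N)=0$. Hence $\Var(Y|C,U)=E'+N$. The remaining claims follow from the independence of $Z$.
\end{IEEEproof}

We claim that for each group $v$ and each level $V$ there is a channel $U_v=gY+W$, with input $Y\sim\mathcal N(0,V)$ and SNR $s_v(V)$, that has the following properties. Levels of descendants are obtained from $V$ through the maps $u_v$.
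\begin{enumerate}
\item The output consists of a block $U_f$ of $m_f$ coordinates for each basic $f\preceq v$. Both $g$ and $\Phi$ are invariant under permutations within a block.
\item If $U_f^{\circ}$ denotes $q_f$ coordinates of $U_f$, then $\sum_{f\preceq v}\tau_fh(U_f^\circ)-h(W)=\rho_v(V)$.
\item For $v'\preceq v$, the conditional mean of $Y$ has variance $V_{v'}-e_{v'}(V_{v'})$. Here we condition on $U_{v'}^\circ$ if $v'$ is basic, and on all blocks within $v'$ if it is compound.
\end{enumerate}

For a basic group, take $\Phi=I$, and let every entry of $g$ equal $\sqrt{s_v(V)/m_v}$. Any $q_v$ coordinates have SNR $s_v/\tau_v=1/e_v-1/V$. This gives property 3, and also $h(U_v^\circ)=\frac{q_v}2\log(2\pi e)+\frac12\log(V/e_v)$, which gives property 2.

For a compound group, place the channels of the children at level $u=u_v(V)$ in parallel, with independent noises. Their SNRs add. Apply Lemma~\ref{lem:transfer} with constant $C$, $E=V$ and $N=u-V=A-e$. By \eqref{eq:comp1}, $E'=e$. The result is a channel whose input has variance $V$ and whose SNR is $1/e-1/V$. The output law and the conditional means are unchanged, while the noise entropy falls by $\gamma(e,N)-\gamma(V,N)$. This proves the claim.

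Now apply Lemma~\ref{lem:transfer} to the source for $j=1,\dots,L$ in turn. At step $j$, use the channel of $G_j$ at level $V_j$, let $C$ consist of the earlier outputs, and take $E=E_{j-1}$ and $N=N_j$. By \eqref{eq:rec1}, $E'=E_j$. We obtain a nondegenerate Gaussian vector in which the error variances of the receivers are $d_v$ and $d_0$. In particular they lie in $(0,\eta]$.

Order the basic groups so that those in $G_1$ come first, then those in $G_2$, and so on. Let $C_f$ consist of $X$ and the blocks before $f$. Property 2, Lemma~\ref{lem:transfer} and the chain rule give
\begin{equation}\label{eq:rates}
\sum_{f\preceq G_j}\big[\tau_fh(U_f^\circ)-h(U_f|C_f)\big]=r_j(\eta).
\end{equation}

\subsection{The Code}
We use the binning scheme of~\cite{ppr} with a likelihood encoder~\cite{yag,scp}. Consider one basic group, and drop the index $f$. Denote the coordinates of its block by $U^{1},\dots,U^{m}$, and let $\mathcal Q$ be any set of $q$ coordinates. For a set $\mathcal A$ of $a$ coordinates, define
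\[
I_a=a\,h(U^1)-h(U^{\mathcal A}|C),\qquad
J_a=a\,h(U^1)-h(U^{\mathcal A}|U^{\mathcal Q\setminus\mathcal A}),
\]
where $\mathcal A\subseteq\mathcal Q$ in the second definition. By exchangeability, the successive terms in the chain rule for entropy are nonincreasing. Hence $I_a/a\le I_m/m$ and $J_a/a\ge J_q/q$. Choose
\[
R'>I_m/m,\qquad R>R'-J_q/q .
\]
The total rate $mR$ can be made arbitrarily close to $I_m-\tau J_q$, which is the summand in \eqref{eq:rates}.

For block length $n$, draw $m$ independent codebooks of size $\lceil e^{nR'}\rceil$ from the product marginals. Assign every codeword independently to one of $\lceil e^{nR}\rceil$ bins. Using $n$-fold product densities, put $P_{\mathcal A}=p(u^{\mathcal A}|c)/\prod_{l\in\mathcal A}p(u^l)$, and write $P$ when $\mathcal A$ is the full set. Given the source and the earlier codewords, the encoder selects an $m$-tuple of codewords with probability proportional to $P$. The packets are the $m$ bin indices.

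Suppose that the $n$ samples of $C$ have the test-channel law. We compare the actual experiment with an ideal one. In the ideal experiment the selected indices are uniform, the selected codewords are drawn from $p(u|c)$, and all other codewords are drawn independently from the marginals. The total variation distance between the two is $\frac12\E|\bar P-1|$, where $\bar P$ is the average of $P$ over all tuples.

To bound this distance, replace $P$ by zero unless $P_{\mathcal A}\le e^{n(I_a+\delta)}$ for every nonempty $\mathcal A$. By the law of large numbers, the mean of the removed part tends to zero. For two tuples whose indices agree exactly on a nonempty $\mathcal A$, the product of the truncated values has mean at most $e^{n(I_a+\delta)}$. This is seen by conditioning on $c$ and $u^{\mathcal A}$. Such pairs form a fraction at most $e^{-naR'}$ of all pairs. For tuples with no common index, the mean of the product is at most one. For small $\delta$, the truncated average therefore has mean tending to one and second moment at most $1+o(1)$. Thus $\E|\bar P-1|\to0$. By the triangle inequality over the finitely many basic groups, we may analyze the ideal experiment for all of them together.

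A decoder that holds the packets $\mathcal Q$ searches the corresponding bins for a tuple with
\[
\frac{p(u^{\mathcal A}|u^{\mathcal Q\setminus\mathcal A})}{\prod_{l\in\mathcal A}p(u^l)}\ge e^{n(J_a-\delta)}\quad\text{for all nonempty }\mathcal A\subseteq\mathcal Q .
\]
The selected tuple passes with probability tending to one. A tuple that differs from it exactly on $\mathcal A$ passes with probability at most $e^{-n(J_a-\delta)}$, by Markov's inequality. It lies in the right bins with probability at most $e^{-naR}$, and there are at most $e^{naR'}$ such tuples. Since $a(R'-R)<J_a$, the error probability vanishes for small $\delta$. A receiver with all $m$ packets recovers all $m$ codewords by using several sets $\mathcal Q$.

Each receiver applies the linear estimator of the test channel, and projects the result onto the ball of radius $\sqrt{2n\eta}$. Its normalized squared error converges in probability to the required distortion. It is at most $2\|X^n\|^2/n+4\eta$, and hence uniformly integrable, so the convergence also holds in $L^1$. Summing the $L^1$ deviations over the receivers, we may fix the codebooks, the bins and the encoder's randomness. This gives deterministic codes for all large $n$. \hfill\IEEEQED

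\section{Proof of Proposition~\ref{prop:conv}}\label{app:conv}

\subsection{Two Entropy Inequalities}
Part (a) of the next lemma is the worst-additive-noise inequality, as used in~\cite{wv07}. Part (b) is a version for parallel sources of~\cite[Lemma~3.1]{zko}; see also~\cite{chen}. We prove both. We use Costa's theorem~\cite{costa}: if a real variable $\zeta$ has finite variance and finite differential entropy, and $Z_0$ is an independent standard Gaussian, then $\exp(2h(\zeta+\sqrt N Z_0))$ is concave in $N\ge0$.

\begin{lemma}\label{lem:ent}
Let $X$ be a nondegenerate Gaussian vector with independent entries, and let $T$ be finite-valued and jointly distributed with $X$. Let $Z$ and $Z'$ be Gaussian vectors independent of $(X,T)$, with independent entries of variances $0<N_k\le N_k'$. Put $\Gamma=h(X+Z|T)-h(X|T)$, and define $\Gamma'$ likewise from $Z'$.
\begin{enumerate}
\item[(a)] If $y_k=\E\Var(X_k|T)$, then $\Gamma\ge\sum_k\gamma(y_k,N_k)$.
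\item[(b)] Suppose that $w\ge w'>0$, and that numbers $E_k>0$ satisfy $wN_k/(E_k+N_k)=w'N_k'/(E_k+N_k')$ for all $k$. Then
\[
w\Gamma-w'\Gamma'\ge\sum_k\big[w\gamma(E_k,N_k)-w'\gamma(E_k,N_k')\big].
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $Y=X+Z$. The entries of $Z$ are independent given $T$, so
\begin{equation}\label{eq:gamma}
\Gamma=I(Z;Y|T)\ge\sum_kI(Z_k;Y|T).
\end{equation}
The $k$th term is at least $I(Z_k;Z_k+X_k-\E[X_k|T])$. Bounding the conditional entropy of $Z_k$ by that of a Gaussian with the linear estimation error variance gives (a).

For (b), realize $Y'=X+Z'$ by adding independent noise to $Y$, and put
\[
W_k=(T,Y_1',\dots,Y_{k-1}',Y_{k+1},\dots,Y_K).
\]
Replacing one coordinate at a time gives
\[
h(Y'|T)-h(Y|T)=\sum_k\big[h(Y_k'|W_k)-h(Y_k|W_k)\big].
\]
The variable $W_k$ is independent of $Z_k$, and it is obtained from $(T,Y)$ using independent noise. Thus the $k$th term of \eqref{eq:gamma} is at least $I(Z_k;Y_k|W_k)=h(Y_k|W_k)-h(X_k|W_k)$. Since $w\Gamma-w'\Gamma'=(w-w')\Gamma-w'[h(Y'|T)-h(Y|T)]$, we obtain
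\begin{equation}\label{eq:tensor}
w\Gamma-w'\Gamma'\ge\sum_k\big[wh(Y_k|W_k)-w'h(Y_k'|W_k)-(w-w')h(X_k|W_k)\big].
\end{equation}
All these entropies are finite, because $h(X_k|W_k)\ge h(X_k)-H(T)$.

Fix $k$ and a value of $W_k$, and drop the index $k$. Let $\Pi(N)$ be the conditional entropy power of $X_k$ plus Gaussian noise of variance $N$. Costa's theorem gives $\Pi(N)\ge(1-N/N')\Pi(0)+(N/N')\Pi(N')$. With $\kappa=w'/w$, the hypothesis on $E$ turns this into
\[
\frac{\Pi(N)}{E+N}\ge(1-\kappa)\frac{\Pi(0)}E+\kappa\frac{\Pi(N')}{E+N'}
\ge\Big(\frac{\Pi(0)}E\Big)^{1-\kappa}\Big(\frac{\Pi(N')}{E+N'}\Big)^{\kappa}.
\]
Take logarithms, multiply by $w/2$, and average over $W_k$. This bounds the $k$th term of \eqref{eq:tensor} from below by $w\gamma(E,N)-w'\gamma(E,N')$.
\end{IEEEproof}

\subsection{A Single Group}
Let $X$ now be the source vector, and let $V_{v,k}$ be the level of $v$ at $\eta=\eta_k$. Let $Y_v$ be $X$ plus independent Gaussian noise, with independent entries of variances $V_{v,k}-\eta_k>0$. For any function $T$ of $X$,
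\begin{equation}\label{eq:shift}
\E\Var(X_k|T)=\eta_k-V_{v,k}+\E\Var(Y_{v,k}|T).
\end{equation}
Writing $w=w_v$, we prove by induction that
\begin{equation}\label{eq:ind}
w\sum_{i\in v}H(M(i))+K\sum_{v'\preceq v}\lambda_{v'}D_{v'}\ge wH(M(v)|Y_v)+\sum_k\Big[w\rho_v(V_{v,k})+\sum_{v'\preceq v}\lambda_{v'}d_{v'}(\eta_k)\Big].
\end{equation}

Let $v$ be basic. Take an optimal packing $\alpha$ in \eqref{eq:tau}, and put $\beta_i=1-\sum_{F\ni i}\alpha_F\ge0$. Then
\begin{align*}
\sum_{i\in v}H(M(i))&\ge\sum_F\alpha_FH(M(F))+\sum_i\beta_iH(M(i))\\
&\ge\sum_F\alpha_FI(Y_v;M(F))+\sum_F\alpha_FH(M(F)|Y_v)+\sum_i\beta_iH(M(i)|Y_v)\\
&\ge\sum_F\alpha_FI(Y_v;M(F))+H(M(v)|Y_v).
\end{align*}
For the last step, expand each conditional entropy by the chain rule, and condition each message on all earlier messages of $v$. Every message then appears with total weight one.

For a receiver $F$, put $y_k=\E\Var(Y_{v,k}|M(F))\in(0,V_{v,k}]$. The Gaussian maximum-entropy bound and \eqref{eq:shift} give
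\[
wI(Y_v;M(F))+\frac{K\lambda_v}{\tau_v}D_v\ge\sum_k\Big[\frac w2\log\frac{V_{v,k}}{y_k}+\frac{\lambda_v}{\tau_v}(\eta_k-V_{v,k}+y_k)\Big].
\]
Each bracket is minimized at $y_k=\min\{V_{v,k},\theta_v\}=e_v(V_{v,k})$. Multiplying by $\alpha_F$ and summing over $F$ proves \eqref{eq:ind}.

Let $v$ be compound. Its children have a common level, so they can share one vector $Y'$. We realize $Y'$ as $Y_v$ plus independent noise of variances $n_k=u_v(V_{v,k})-V_{v,k}$. Sum \eqref{eq:ind} over the children, and use $\sum_cH(M(c)|Y')\ge H(M(v)|Y')$. With $y_k=\E\Var(Y_{v,k}|M(v))$, Lemma~\ref{lem:ent}(a) applied to $Y_v$ gives
\begin{align*}
H(M(v)|Y')-H(M(v)|Y_v)&=\big[h(Y'|M(v))-h(Y_v|M(v))\big]-\big[h(Y')-h(Y_v)\big]\\
&\ge\sum_k\big[\gamma(y_k,n_k)-\gamma(V_{v,k},n_k)\big].
\end{align*}
Multiply by $w$ and add $K\lambda_vD_v$, using \eqref{eq:shift}. The function $y\mapsto w\gamma(y,n_k)+\lambda_vy$ is convex. At $y=e_v(V_{v,k})$ we have $y+n_k=A$, so its derivative there is $\frac w2(1/A-1/e)+\lambda_v=0$ by \eqref{eq:comp1}. Substituting this minimizer and using \eqref{eq:comp2} proves \eqref{eq:ind}.

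\subsection{Combining the Top Groups}
Let $T_j=M(G_1\cup\dots\cup G_j)$, with $T_0$ constant, and put $\Gamma_j(T)=h(Y_j|T)-h(X|T)$. If $T$ is a finite-valued function of $X$, then
\[
H(T|Y_j)=I(X;T)-I(Y_j;T)=\Gamma_j(T)-\Gamma_j(T_0).
\]
Therefore $H(M(G_j)|Y_j)\ge H(T_j|Y_j)-H(T_{j-1}|Y_j)=\Gamma_j(T_j)-\Gamma_j(T_{j-1})$, and
\begin{align*}
\sum_jw_jH(M(G_j)|Y_j)+K\lambda_0D_0\ge{}&-w_1\Gamma_1(T_0)+\sum_{j<L}\big[w_j\Gamma_j(T_j)-w_{j+1}\Gamma_{j+1}(T_j)\big]\\
&+\big[w_L\Gamma_L(T_L)+K\lambda_0D_0\big].
\end{align*}
Below, $E_j$ and $N_j$ are evaluated at $\eta_k$. The first term on the right equals $-w_1\sum_k\gamma(E_0,N_1)$. By \eqref{eq:rec2} and Lemma~\ref{lem:ent}(b), the $j$th middle term is at least $\sum_k[w_j\gamma(E_j,N_j)-w_{j+1}\gamma(E_j,N_{j+1})]$. By Lemma~\ref{lem:ent}(a), the last term is at least $\sum_k\min_{y>0}[w_L\gamma(y,N_L)+\lambda_0y]$, and \eqref{eq:rec3} says that this minimum is attained at $y=E_L$. The right side is thus at least
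\[
\sum_k\Big\{\sum_jw_j\big[\gamma(E_j,N_j)-\gamma(E_{j-1},N_j)\big]+\lambda_0d_0(\eta_k)\Big\}.
\]
Add \eqref{eq:ind} for $v=G_1,\dots,G_L$, and use $KR_j\ge\sum_{i\in G_j}H(M(i))$. By \eqref{eq:r}, we obtain $K\mathcal L\ge\sum_k\ell(\eta_k)$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:galois}}\label{app:galois}
Scale all prices and multipliers so that $w_2=1$, and put $p=w_1-1>0$ and $N=N_2$. The hypotheses give $\eta>\theta_1$ and $\eta>\theta_2$. Hence $d_1=E_1=\theta_1-N_1$ and $d_2=1/(2\lambda_2)-N$. Equations \eqref{eq:rec3} and \eqref{eq:rec2} become
\begin{equation}\label{eq:curve}
\frac1{d_0}-\frac1{d_0+N}=2\lambda_0,\qquad \frac p{d_1}+\frac1{d_1+N}=2\lambda_1 .
\end{equation}
Using these in \eqref{eq:rec1} for $j=2$ gives
\begin{equation}\label{eq:phi}
\phi\triangleq\frac1{d_0}+\frac p{d_1}+\frac1{\eta+N}=2(\lambda_0+\lambda_1+\lambda_2).
\end{equation}

Regard $N$ as an indeterminate. The equations \eqref{eq:curve} are the quadratics
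\[
2\lambda_0d_0^2+2\lambda_0Nd_0-N=0,\qquad 2\lambda_1d_1^2+(2\lambda_1N-p-1)d_1-pN=0 .
\]
The discriminant of the first has simple zeros at $N=0$ and $N=-2/\lambda_0$. That of the second has simple zeros at the nonreal points $2\lambda_1N=1-p\pm2\sqrt{-p}$. These four points are distinct, so $\mathbb F=\mathbb C(N,d_0,d_1)$ is a field of degree four over $\mathbb C(N)$. It is the function field of a connected compact Riemann surface. The optimal distortions lie on this surface, at a point where $\phi$ takes the value \eqref{eq:phi}.

We count the poles of $\phi$. By \eqref{eq:curve}, neither $d_0$ nor $d_1$ vanishes over $N=\infty$. By the quadratics, neither vanishes over a finite $N\ne0$. Over $N=0$ there are two points, and at each of them $N$ has a double zero and $d_0$ has a simple zero. At one of them $d_1=(p+1)/(2\lambda_1)$, and at the other $d_1$ has a double zero. These points give one simple pole and one double pole of $\phi$. Since $\eta\ne2/\lambda_0$, there are four unramified points over $N=-\eta$, and each gives a simple pole. There are no other poles.

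It follows that $[\mathbb F:\mathbb C(\phi)]=7$, and that the monodromy around $\phi=\infty$ is a transposition. A transitive permutation group of prime degree that contains a transposition is the full symmetric group. The Galois closure of $\mathbb F$ over $\mathbb C(\phi)=\mathbb C(\lambda_2)$ therefore has group $S_7$.

By \eqref{eq:curve}, $N$ is a rational function of $d_0$, and also of $d_1$. Thus $d_0$, $d_1$ and $N$ have degrees $2$, $2$ and $4$ on the surface. Every nonconstant element of $\mathbb C(\phi)$ has degree divisible by seven. Hence none of $d_0$, $d_1$ and $N$ lies in $\mathbb C(\phi)$, and neither does $d_2=1/(2\lambda_2)-N$. Since seven is prime, each of $d_0,d_1,d_2$ generates $\mathbb F$ over $\mathbb C(\lambda_2)$. Its minimal polynomial has degree seven and the nonsolvable Galois group $S_7$, and so has no root in a radical extension. \hfill\IEEEQED

\end{document}
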